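# Sharp Rényi thresholds for invariant measures of EM schemes for stable SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be the invariant measure of a dissipative SDE in $\mathbb R^d$ with Hölder coefficients and multiplicative $\alpha$-stable noise, $\alpha\in(0,2)$, and let $\mu_\eta$ be that of its Euler–Maruyama scheme. We show that the Rényi divergence $\mathcal R_q(\mu_\eta\|\mu)$ tends to zero for all such equations if and only if $q\le1+\alpha/d$. For $\mathcal R_q(\mu\|\mu_\eta)$ the threshold is $1+\alpha/(d-1)$. Above these orders the divergence can be infinite for every small step size, even for additive noise and a smooth strongly convex potential. More precisely, we determine both thresholds, and the optimal decay exponents of both invariant densities, as functions of the condition number of the drift.

## 1. Introduction

A Langevin sampler with step size $\eta$ draws from the invariant measure $\mu_\eta$ of a Markov chain in place of the invariant measure $\mu$ of an SDE. Wasserstein and total variation bounds control the resulting absolute error. They say little about events whose probability is smaller than that error. Such events are controlled by the Rényi divergence
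$$
\mathcal R_q(\nu\|\nu'):=\frac1{q-1}\log\int\Big(\frac{d\nu}{d\nu'}\Big)^q d\nu',\qquad 1<q<\infty,
$$
since Hölder's inequality gives, for every Borel set $A$,
$$
\nu(A)^q\le e^{(q-1)\mathcal R_q(\nu\|\nu')}\,\nu'(A)^{q-1}.\tag{1.1}
$$
The case $q=2$ corresponds to the $\chi^2$-divergence. For Brownian noise and a strongly convex potential with bounded Hessian, $\mathcal R_q(\mu_\eta\|\mu)\to0$ for every $q$ (see [CELSZ22]). We study the same problem for heavy-tailed noise, which is often chosen precisely because rare events matter.

Consider the SDE
$$
dX_t=b(X_t)\,dt+\sigma(X_{t-})\,dL_t,\tag{1.2}
$$
where $L$ is a rotationally invariant $\alpha$-stable process in $\mathbb R^d$, $\alpha\in(0,2)$. Its Euler–Maruyama (EM) scheme is
$$
Y_{n+1}=Y_n+\eta b(Y_n)+\sigma(Y_n)(L_{(n+1)\eta}-L_{n\eta}).\tag{1.3}
$$
We work under the assumptions of Chen, Xu, Zhang and Zhang [CXZZ24]. The first is:

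$(\mathbf H^\gamma)$ There are $\gamma\in((1-\alpha)_+,1]$ and $\kappa_0>1$ such that, for all $x,y,\xi\in\mathbb R^d$,
$$
\kappa_0^{-1}|\xi|\le|\sigma(x)\xi|\le\kappa_0|\xi|,\qquad\|\sigma(x)-\sigma(y)\|\le\kappa_0|x-y|^\gamma,
$$
$$
|b(0)|\le\kappa_0,\qquad|b(x)-b(y)|\le\kappa_0(|x-y|^\gamma+|x-y|).
$$

The second is dissipativity: for some $\kappa_1,\kappa_2>0$,
$$
x\cdot b(x)\le-\kappa_1|x|^2+\kappa_2.\tag{1.4}
$$
Then $\mu$ exists and is unique, and so does $\mu_\eta$ for small $\eta$. We write $\rho$ and $\rho_\eta$ for their continuous densities. For $\alpha>1/2$, [CXZZ24] gives a polynomial rate for the Wasserstein distance $\mathcal W_{\mathbf d}(\mu,\mu_\eta)$ with cost $\mathbf d(x,y)=|x-y|^\gamma\wedge1$. We ask two questions about relative errors:

- Do $\rho_\eta$ and $\rho$ decay at the same rate?
- For which $q$ does $\mu_\eta$ converge to $\mu$ in Rényi divergence of order $q$?

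### 1.1. Main results

The answers depend on a number $K\ge1$ such that
$$
(x-y)\cdot(b(x)-b(y))\ge-K\kappa_1|x-y|^2-\kappa_2,\qquad x,y\in\mathbb R^d.\tag{1.5}
$$
This is not an extra restriction: $(\mathbf H^\gamma)$ implies (1.5) with $K=1\vee(2\kappa_0/\kappa_1)$, after enlarging $\kappa_2$. If $b=-\nabla U$ with $\nabla U(0)=0$ and $\mathbb I\le\nabla^2U\le K\mathbb I$, then (1.4) and (1.5) hold with $\kappa_1=1$. Thus $K$ is a large-scale condition number.

Put $\Theta:=(d,\alpha,\gamma,\kappa_0,\kappa_1,\kappa_2,K)$ and
$$
\langle x\rangle:=(1+|x|^2)^{1/2},\qquad\pi(x):=\langle x\rangle^{-d-\alpha}.
$$
For $m\in\{d-1,d\}$ define
$$
s_m:=m\wedge\frac{\alpha}{K-1},\qquad q_m:=\frac{m+\alpha}{m-s_m}\in(1,\infty],
$$
where division by zero gives $\infty$.

**Theorem 1.1.** *Let $\alpha\in(0,2)$ and assume $(\mathbf H^\gamma)$, (1.4) and (1.5). For every $\varepsilon>0$ there are $\eta_0,C>0$, depending only on $\Theta$ and $\varepsilon$, such that for all $\eta\in(0,\eta_0)$ and $x\in\mathbb R^d$,*
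$$
C^{-1}\pi(x)\le\rho_\eta(x)\le C\langle x\rangle^{-\alpha-s_d+\varepsilon},
$$
$$
C^{-1}\pi(x)\le\rho(x)\le C\langle x\rangle^{-1-\alpha-s_{d-1}+\varepsilon}.
$$
*One can take $\varepsilon=0$ in the first line if $d(K-1)<\alpha$, and in the second if $(d-1)(K-1)<\alpha$.*

In particular, $\rho_\eta\asymp\rho\asymp\pi$ uniformly in $\eta$ when $K<1+\alpha/d$.

**Theorem 1.2.** *Under the same assumptions, let $q\in(1,\infty)$. There are $\eta_0,c,C>0$, depending only on $\Theta$ and $q$, such that for all $\eta\in(0,\eta_0)$,*
$$
\mathcal R_q(\mu_\eta\|\mu)\le C\,\mathcal W_{\mathbf d}(\mu,\mu_\eta)^c\quad\text{if }q<q_d,
$$
$$
\mathcal R_q(\mu\|\mu_\eta)\le C\,\mathcal W_{\mathbf d}(\mu,\mu_\eta)^c\quad\text{if }q<q_{d-1}.
$$
*Moreover, $\mathcal W_{\mathbf d}(\mu,\mu_\eta)\to0$ as $\eta\to0$, for every $\alpha\in(0,2)$.*

The exponents $s_m$ and $q_m$ are optimal, already in a much smaller class. Let $\mathcal U_K$ be the set of $U\in C^\infty(\mathbb R^d)$ with $\nabla U(0)=0$, $\mathbb I\le\nabla^2U\le K\mathbb I$, and bounded derivatives of every order $\ge2$.

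**Theorem 1.3.** *Let $\alpha\in(0,2)$, $\sigma=\mathbb I$ and $b=-\nabla U$.*

*(i) Suppose $d(K-1)>\alpha$ and let $s\in(s_d,d)$. There is $U\in\mathcal U_K$ such that $\rho\asymp\pi$, while for **every** $\eta\in(0,1/K)$,*
$$
\sup_x\langle x\rangle^{\alpha+s}\rho_\eta(x)=\infty,\qquad\mathcal R_q(\mu_\eta\|\mu)=\infty\quad\text{for all }q\ge\frac{d+\alpha}{d-s}.
$$

*(ii) Suppose $(d-1)(K-1)>\alpha$ and let $s\in(s_{d-1},d-1)$. There are $U\in\mathcal U_K$ and $\eta_0>0$ such that $\sup_x\langle x\rangle^{1+\alpha+s}\rho(x)=\infty$, while for **every** $\eta\in(0,\eta_0)$,*
$$
\rho_\eta\asymp_\eta\pi,\qquad\mathcal R_q(\mu\|\mu_\eta)=\infty\quad\text{for all }q\ge\frac{d-1+\alpha}{d-1-s}.
$$

For $m\ge1$ we have $q_m>1+\alpha/m$, and $q_m\to1+\alpha/m$ as $K\to\infty$. Also $q_0=\infty$. The last two theorems therefore give the following.

**Corollary 1.4.** *Fix $d,\alpha,\gamma$ and $q\in(1,\infty)$. Then $\mathcal R_q(\mu_\eta\|\mu)\to0$ for all coefficients satisfying $(\mathbf H^\gamma)$ and (1.4) if and only if $d(q-1)\le\alpha$. The same holds for $\mathcal R_q(\mu\|\mu_\eta)$ if and only if $(d-1)(q-1)\le\alpha$.*

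**Remark 1.5.** Let $d>\alpha$ and $q=2$. Then $\chi^2(\mu_\eta\|\mu)\to0$ whenever
$$
K<\frac{d+\alpha}{d-\alpha}.
$$
For each larger $K$, a single potential in $\mathcal U_K$ has $\chi^2(\mu_\eta\|\mu)=\infty$ for all $\eta<1/K$.

**Remark 1.6.** For $\alpha>1/2$, Theorem 1.2 and [CXZZ24, Theorem 1.2] give a polynomial rate in $\eta$. We do not optimize $c$. For fixed $K$, we do not decide the single critical order $q=q_m$.

The exponents have a simple explanation. Take $\kappa_1=1$. A ball at distance $N$ from the origin, with radius comparable to $N$, receives mass of order $N^{-\alpha}$ from jumps. The drift can shrink it to unit size in time $K^{-1}\log N$. It has then moved to distance $R=N^{1-1/K}$ and carries mass $R^{-\alpha-\alpha/(K-1)}$. In continuous time this mass is spread along a trajectory, so only $d-1$ directions are compressed. The chain moves by steps of length about $\eta R\gg1$ and can lock onto a discrete set of points, so it can compress all $d$ directions.

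### 1.2. Related work and the novelty

The closest work is [CXZZ24], which extends the Wasserstein bounds of [CDSX23] to multiplicative and supercritical noise. Other failures of EM schemes with stable noise are known. Moments can blow up for superlinear drifts [WXX24], and the scheme cannot reproduce a target with a finite $\alpha$-th moment [BMR25]. Neither occurs here: the drifts in Theorem 1.3 are Lipschitz, and $\mu_\eta\to\mu$ in total variation. To our knowledge, the Rényi bias of (1.3) has not been studied before.

For linear drift and additive noise, $\mu$ is an anisotropic stable law. It is classical that such laws can decay more slowly than $\pi$ in exceptional directions [W07]. Theorem 1.1 gives the optimal exponent for nonlinear drifts, and shows that discretization can cost up to one further power of $|x|$.

Our proofs have three ingredients.

- **A contraction estimate.** We bound the masses of large cubes in a weighted $\ell^p$ norm. The inequality has the form used by Lasota and Yorke [LY73]. Working at a large scale removes any need to differentiate $b$.
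- **A heat kernel bound for (1.3), uniform in $\eta$.** Discrete parametrix and Duhamel arguments for stable noise appear in [KM11, HSY21, FM24]. We need all $\alpha\in(0,2)$, multiplicative noise and unbounded Hölder drift. For this we adapt the freezing along backward trajectories of [K19, MZ22].
- **Phase locking.** Theorem 1.3(i) uses the familiar fact that phase locking persists on open sets of parameters (Arnold tongues). This lets one potential work for all step sizes.

### 1.3. Organization and notations

Section 2 establishes weighted estimates for the invariant densities. Section 3 proves Theorems 1.1–1.3. Appendix A proves the heat kernel bound for the scheme.

Constants in $\lesssim$ and $\asymp$ may depend on $\Theta$ and on fixed exponents. They do not depend on $\eta$ unless this is indicated. We write $p'$ for the conjugate exponent of $p$, and
$$
F(x):=x+\eta b(x),\qquad t_n:=n\eta.
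$$
The $n$-th iterate of $F$ is $F^n$. The variables $\xi_1,\xi_2,\dots$ are independent copies of $L_\eta$.

## 2. Weighted estimates for invariant densities

In this section $(\mathbf H^\gamma)$, (1.4) and (1.5) hold, and $\eta<\eta_0(\Theta)$. Since $\alpha+\gamma>1$, we may assume
$$
\eta\kappa_0\big(\eta^{(\gamma-1)/\alpha}+1\big)\le1/6.\tag{2.1}
$$

### 2.1. Heat kernels and lower bounds

We use the following known facts.

- Equation (1.2) is weakly well posed [CZZ21]. It has a unique invariant probability measure $\mu$, and the law of $X^x_t$ converges to $\mu$ in total variation [ZZ23, Theorem 1.2].
- The chain has a unique invariant probability measure $\mu_\eta$, the law of $Y_n^x$ converges to $\mu_\eta$ in total variation, and $\int|x|^{\alpha/2}d\mu_\eta\lesssim1$ [CXZZ24, Lemma A.2].
- Let $\tilde b$ be a Lipschitz field with $\|\tilde b-b\|_\infty<\infty$, and let $(\theta_t)_{t\in\mathbb R}$ be its flow. Then $X_t^x$ has a continuous density, and
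$$
p(t,x,z)\asymp_{T,\tilde b}\pi(\theta_tx-z),\qquad1\le t\le T.\tag{2.2}
$$
This is [MZ22, Theorem 1.1(i)]. That result uses the solution of an ODE with mollified drift, which stays within bounded distance of $\theta_tx$ on $[0,T]$ by Gronwall's inequality.

**Lemma 2.1.** *The map $F$ is onto. If $n\ge1$, $t_n\le T$ and $0\le i\le n$, then*
$$
\langle F^ix\rangle\asymp_T\langle x\rangle,\qquad t_n^{1/\alpha}+|F^ix-F^iy|\asymp_Tt_n^{1/\alpha}+|x-y|.
$$

*Proof.* We have $|b(x)|\le3\kappa_0\langle x\rangle$, which gives the first estimate. It also shows that $x\mapsto z-\eta b(x)$ maps a large ball into itself, so $F$ is onto by Brouwer's theorem.

Let $u_i=t_n^{1/\alpha}+|F^ix-F^iy|$. Then
$$
|u_{i+1}-u_i|\le\eta\kappa_0\big(t_n^{(\gamma-1)/\alpha}+1\big)u_i.
$$
The coefficient of $u_i$ is at most $1/6$, and $n$ times it is at most $\kappa_0(T^{(\alpha+\gamma-1)/\alpha}+T)$. Hence $u_i\asymp_Tu_0$. ∎

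Let $p_n(x,z)$ be the density of $Y_n^x$. Let $\hat p_n(x,\cdot)$ be the density of $F^nx+\sum_{j=1}^n\sigma(F^{j-1}x)\xi_j$, so that $p_1=\hat p_1$. Set
$$
D_n(x,z):=t_n^{1/\alpha}+|F^nx-z|,\qquad G_n:=t_nD_n^{-d-\alpha},\qquad\delta:=\min\{\gamma,\alpha+\gamma-1,\alpha/2\}.
$$
The next result is proved in Appendix A.

**Theorem 2.2.** *For every $T>0$ and all $n\ge1$ with $t_n\le T$,*
$$
p_n\lesssim_TG_n,\qquad|p_n-\hat p_n|\lesssim_T(D_n\wedge1)^\delta G_n,\qquad|\nabla_z\hat p_n|\lesssim t_n^{-1/\alpha}G_n.\tag{2.3}
$$
*There are also $t_*,c\in(0,1)$, depending only on $\Theta$, such that*
$$
p_n(x,F^nw)\ge c\,t_n^{-d/\alpha}\qquad\text{if }t_n\le t_*\text{ and }|x-w|\le c\,t_n^{1/\alpha}.\tag{2.4}
$$

**Lemma 2.3.** *We have $\rho_\eta\gtrsim\pi$ and $\rho\gtrsim\pi$. Moreover, for some $c=c(\Theta)>0$,*
$$
\|\rho_\eta-\rho\|_{L^1}\lesssim\mathcal W_{\mathbf d}(\mu,\mu_\eta)^c\longrightarrow0\qquad(\eta\to0).
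$$

*Proof.* *(Lower bound.)* Invariance gives $\rho_\eta(z)=\int p_n(x,z)\mu_\eta(dx)$ for all $n\ge1$. Taking $t_n\in[1,2]$ shows that $\rho_\eta\lesssim1$. With the moment bound, this gives $R_0,r>0$, depending only on $\Theta$, such that for every $z$ the set
$$
B:=B(0,R_0)\setminus B(z,r)
$$
has $\mu_\eta(B)\ge1/4$. Fix $z$. The two-sided bound for the isotropic stable density yields
$$
v(y):=\int_Bp_1(x,y)\,\mu_\eta(dx)\gtrsim\eta\,\pi(y).
$$

Put $p_k^B(y,z):=\mathbb E_y[\mathbf 1_{\{Y_0,\dots,Y_{k-1}\notin B\}}p_1(Y_{k-1},z)]$. Decrease $t_*$ so that $|F^jx-x|\le r/2$ whenever $|x|\le R_0$ and $t_j\le t_*$. Conditioning on the first visit to $B$ gives, for $t_k\le t_*$,
$$
p_k(y,z)-p_k^B(y,z)\le\sup_{x\in B,\ 1\le j\le k}p_j(x,z)\le Ct_*r^{-d-\alpha}.
$$
Choose $z_k$ with $F^kz_k=z$. After decreasing $t_*$ once more, (2.4) gives $p_k^B(\cdot,z)\gtrsim t_k^{-d/\alpha}$ on $B(z_k,ct_k^{1/\alpha})$. On this ball $\langle y\rangle\asymp\langle z\rangle$.

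We may assume $\eta_0\le t_*$. Decomposing the stationary chain according to its last visit to $B$, we obtain
$$
\rho_\eta(z)\ge\sum_{1\le k\le t_*/\eta}\int v(y)\,p_k^B(y,z)\,dy\gtrsim\pi(z).
$$

*(Weak convergence.)* Let $\mathscr L$ be the generator of (1.2), and let $\mathscr L^{(\alpha)}_A$ be that of $AL_t$. For $\varphi\in C_c^\infty$,
$$
\mathbb E\varphi(Y_1^x)-\varphi(x)=\varphi(Fx)-\varphi(x)+\int_0^\eta\mathbb E\big[\mathscr L^{(\alpha)}_{\sigma(x)}\varphi(Fx+\sigma(x)L_t)\big]dt.
$$
The function $\varphi\circ F-\varphi$ vanishes outside a fixed ball. So the right side, divided by $\eta$, is uniformly bounded and converges locally uniformly to $\mathscr L\varphi$.

The family $(\mu_\eta)$ is tight, and every limit point $\nu$ therefore satisfies $\nu(\mathscr L\varphi)=0$. By Echeverría's theorem [EK86, Theorem 4.9.17], $\nu$ is the marginal law of a stationary solution of the martingale problem for $(\mathscr L,C_c^\infty)$. Linear growth excludes explosion, and such a solution is a weak solution of (1.2) [Ku11]. Thus $\nu=\mu$, and $\mathcal W_{\mathbf d}(\mu,\mu_\eta)\to0$.

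*($L^1$ convergence.)* By (2.3), for $t_n\le2$ and $|h|\le1$,
$$
\|\rho_\eta(\cdot+h)-\rho_\eta\|_{L^1}\lesssim t_n^{\delta/\alpha}\mathbf 1_{\{n\ge2\}}+|h|t_n^{-1/\alpha}.
$$
The choice $n=\lceil|h|^{\alpha/(1+\delta)}/\eta\rceil$ bounds this by $C|h|^{\delta/(1+\delta)}$. The same bound holds for $\rho$, by weak convergence.

Mollifying a function bounded by $1$ at scale $\epsilon\le1$ makes it $C\epsilon^{-\gamma}$-Lipschitz for $\mathbf d$. Hence
$$
\|\rho_\eta-\rho\|_{L^1}\lesssim\epsilon^{\delta/(1+\delta)}+\epsilon^{-\gamma}\mathcal W_{\mathbf d}(\mu,\mu_\eta).
$$
Optimizing in $\epsilon$ proves the $L^1$ estimate. The lower bound for $\rho$ follows by letting $\eta\to0$. ∎

### 2.2. A contraction estimate on large cubes

Call $(p,\beta)$ *admissible* if either $1<p<\infty$ and $0<\beta<\alpha+d/p'$, or $p=\infty$ and $\beta=d+\alpha$. In both cases $(\langle k\rangle^\beta\pi(k))_{k\in\mathbb Z^d}\in\ell^p$.

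Let $J$ be an interval of length one, and let $P=\int_JP_t\,dt$ be an average of Markov kernels on $\mathbb R^d$. Suppose that for some jointly measurable maps $\Psi_t$ and some $A\ge1$,
$$
P_t(x,dz)\le A\,\pi(\Psi_tx-z)\,dz,\qquad\frac{\langle\Psi_tx-\Psi_ty\rangle}{\langle x-y\rangle},\ \frac{\langle\Psi_tx\rangle}{\langle x\rangle}\in[A^{-1},A].\tag{2.5}
$$
For $M\ge1$ and $k\in\mathbb Z^d$, let $Q_k:=M(k+[-\frac12,\frac12)^d)$ and
$$
\chi(x,k):=\big|\{t\in J:|\Psi_tx-Mk|\le2\sqrt d\,M\}\big|,\qquad\Gamma_M(k):=\sum_{l\in\mathbb Z^d}\Big(\frac{\langle k\rangle}{\langle l\rangle}\Big)^{\beta p'}\sup_{x\in Q_l}\chi(x,k).
$$

**Proposition 2.4.** *Let $(p,\beta)$ be admissible. There are $\varepsilon_*=\varepsilon_*(d,p)>0$ and $M_0=M_0(d,\alpha,p,\beta,A)\ge A$ with the following property. Suppose that for some $M\ge M_0$ and $k_0$,*
$$
\Gamma_M(k)\le\varepsilon_*\qquad\text{for all }|k|\ge k_0.
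$$
*Suppose also that $\delta_0P^j$ converges in total variation to an invariant measure $\nu_*$. Then $\nu_*$ has a density $f$ with*
$$
\|\langle\cdot\rangle^\beta f\|_{L^p}+\|\langle\cdot\rangle^\beta f\|_{L^\infty}\le C(d,\alpha,p,\beta,A,M,k_0).
$$

It is essential below that $\varepsilon_*$ does not depend on $A$.

*Proof.* For a sequence $a$, write $\|a\|:=\|(\langle k\rangle^\beta a_k)_k\|_{\ell^p}$. For a probability measure $\nu$, write $\|\nu\|:=\|(\nu(Q_k))_k\|$. Define
$$
g_k:=\int\chi(x,k)\,\nu(dx),\qquad e_k:=\int_J\int\pi(M^{-1}\Psi_tx-k)\,\nu(dx)\,dt.
$$
Use $P_t(x,Q_k)\le1$ when $|\Psi_tx-Mk|\le2\sqrt dM$, and (2.5) otherwise. This gives
$$
\nu P(Q_k)\le g_k+CAM^{-\alpha}e_k.\tag{2.6}
$$

*(The term $e$.)* Let $\nu_t$ be the image of $\nu$ under $\Psi_t$. By (2.5), the relation $\Psi_t(Q_l)\cap Q_j\ne\emptyset$ pairs each index with at most $C_A$ others, and it forces $\langle l\rangle\asymp_A\langle j\rangle$. These constants do not depend on $M\ge1$. Hence $\|\nu_t\|\le C_A\|\nu\|$. Splitting the sum at $|j|=|k|/2$, we get
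$$
\langle k\rangle^\beta\sum_j\pi(k-j)\nu_t(Q_j)\lesssim\sum_j\pi(k-j)\langle j\rangle^\beta\nu_t(Q_j)+\langle k\rangle^\beta\pi(k).
$$
Young's and Minkowski's inequalities now give
$$
\|e\|\le C_A(\|\nu\|+1).\tag{2.7}
$$

*(The term $g$.)* Write $g_k=\sum_lw_{kl}\nu(Q_l)$, where $w_{kl}$ is the $\nu$-average of $\chi(\cdot,k)$ over $Q_l$, and is zero if $\nu(Q_l)=0$. We have $\sum_kw_{kl}\le N_d$, where $N_d$ bounds the number of lattice points in a ball of radius $2\sqrt d$. By Hölder's inequality,
$$
\langle k\rangle^\beta g_k\le\Gamma_M(k)^{1/p'}\Big(\sum_lw_{kl}\big(\langle l\rangle^\beta\nu(Q_l)\big)^p\Big)^{1/p},
$$
where the last factor is replaced by $\|\nu\|$ if $p=\infty$. Define $\varepsilon_*$ by $\varepsilon_*^{1/p'}N_d^{1/p}=1/4$. Since $g_k\le1$, we obtain $\|g\|\le\frac14\|\nu\|+C(k_0)$.

For $M_0$ large, (2.6) and (2.7) therefore give
$$
\|\nu P\|\le\tfrac12\|\nu\|+C.
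$$
Iterating from $\delta_0$ and using Fatou's lemma, we find $\|\nu_*\|\le2C$.

Finally, take $\nu=\nu_*$. Invariance and (2.5) give a density with $f\le CAe_k$ on $Q_k$. Both claims follow from (2.7), since $\ell^p\subset\ell^\infty$. ∎

**Lemma 2.5.** *Suppose that $\Psi_t=\Psi$ does not depend on $t$, and that for some $0<\lambda\le1\le\Lambda$,*
$$
|x-y|\le\Lambda|\Psi x-\Psi y|+A,\qquad|\Psi x|\le\lambda|x|+A.\tag{2.8}
$$
*Then $\Gamma_M(k)\le C_*\Lambda^d\lambda^{\beta p'}$ for all $M\ge A$ and $|k|\ge k_0(d)$, where $C_*$ depends only on $d$ and $\beta p'$.*

*Proof.* The set $\{\chi(\cdot,k)>0\}$ has diameter at most $(4\sqrt d+1)\Lambda M$, so it meets at most $C\Lambda^d$ cubes. If it meets $Q_l$, then $\lambda|l|\ge|k|-3\sqrt d-1$. For large $|k|$ this gives $\langle k\rangle/\langle l\rangle\le2\lambda$. ∎

### 2.3. Application to the scheme and to the SDE

Write $\rho^{(d)}:=\rho_\eta$ and $\rho^{(d-1)}:=\rho$.

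**Theorem 2.6.** *Let $m\in\{d-1,d\}$, and let $(p,\beta)$ be admissible with $m(K-1)<\alpha p'$. There are $\eta_0,C>0$, depending only on $\Theta,p,\beta$, such that for $\eta<\eta_0$,*
$$
\|\langle\cdot\rangle^\beta\rho^{(m)}\|_{L^p}+\|\langle\cdot\rangle^{\beta+(d-m)/p}\rho^{(m)}\|_{L^\infty}\le C.
$$

*Proof.* We have $\alpha p'+d>mK+d-m$. Increasing $\beta$ if $p<\infty$, we may therefore assume
$$
\beta p'>mK+d-m.\tag{2.9}
$$

*(The scheme, $m=d$.)* Conditions (1.4) and (1.5) give
$$
|Fx|^2\le(1-2\kappa_1\eta+C\eta^2)|x|^2+C\eta,
$$
$$
|Fx-Fy|^2\ge(1-2K\kappa_1\eta)|x-y|^2-2\kappa_2\eta.
$$
Let $T\ge1$, $n=\lceil T/\eta\rceil$ and $\Psi=F^n$. Let $P_t$ be the $n$-step kernel for every $t$. For $\eta<\eta_0(\Theta,T)$, iteration gives (2.8) with
$$
\Lambda=2e^{K\kappa_1T},\qquad\lambda=2e^{-\kappa_1T},\qquad A=A(\Theta,T).
$$
After enlarging $A$, (2.5) holds by Lemma 2.1 and Theorem 2.2. By (2.9), we can fix $T$ so large that $\lambda\le1$ and $C_*\Lambda^d\lambda^{\beta p'}\le\varepsilon_*$. Lemma 2.5 and Proposition 2.4 give the claim.

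*(The SDE, $m=d-1$.)* Let $\tilde b$ be a mollification of $b$ at scale one, with flow $\theta_t$. This field is Lipschitz, lies within bounded distance of $b$, and still satisfies (1.5). Gronwall's inequality gives
$$
|x-y|\lesssim e^{K\kappa_1t}\langle\theta_tx-\theta_ty\rangle,\qquad t\ge0.\tag{2.10}
$$
By (1.4), $\frac d{dt}|\theta_tx|\le-\kappa_1|\theta_tx|+C$ whenever $|\theta_tx|\ge1$. So there is $R_*$ such that, for $|z|\ge R_*$ and $t\ge0$,
$$
\frac z{|z|}\cdot\tilde b(z)\le-\frac{\kappa_1}2|z|,\qquad|\tilde b(z)|\lesssim|z|,\qquad|\theta_{-t}z|\ge\tfrac12e^{\kappa_1t}|z|.\tag{2.11}
$$

Take $J=[T,T+1]$ with $T\ge1$. Let $\Psi_t=\theta_t$, and let $P_t$ be the transition kernel of (1.2). Then (2.5) holds by (2.2).

We estimate $\Gamma_M(k)$ for $|k|\ge k_0(\Theta,T,M)$, with implicit constants independent of $T$ and $M$. Put $z=Mk$ and $R=|\theta_{-T}z|$. By (2.11), the arc $\{\theta_{-t}z:t\in J\}$ has length $\lesssim R$, and its points have norm $\asymp R$. By (2.10), the set $\{\chi(\cdot,k)>0\}$ lies within distance $r:=CMe^{K\kappa_1T}$ of this arc. For large $|k|$ we have $r\ll R$. The number of cubes $Q_l$ meeting the set is then
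$$
\lesssim(R/r)(r/M)^d,
$$
and each has $\langle l\rangle\asymp R/M$.

By (2.11), a trajectory crosses the shell $\{x:\big||x|-|z|\big|\le2\sqrt dM\}$ at most once, with radial speed $\gtrsim|z|$. Hence $\chi(\cdot,k)\lesssim M/|z|$. Altogether,
$$
\Gamma_M(k)\lesssim\Big(\frac rM\Big)^{d-1}\Big(\frac{|z|}R\Big)^{\beta p'-1}\lesssim\exp\big\{\kappa_1T\big[(d-1)K+1-\beta p'\big]\big\}.
$$
By (2.9), this is at most $\varepsilon_*$ for large $T$. Choose $T$, then $M$, then $k_0$. Proposition 2.4 bounds $\langle\cdot\rangle^\beta\rho$ in $L^p$ and in $L^\infty$.

It remains to gain the power $1/p$. By (2.2) and invariance,
$$
\rho(z)\lesssim\int W_z(x)\rho(x)\,dx,\qquad W_z(x):=\int_1^2\pi(x-\theta_{-t}z)\,dt.
$$
Let $|z|\ge R_*$. Clearly $\|W_z\|_{L^1}\lesssim1$. By (2.11),
$$
W_z(x)\le\int_1^2\big\langle|x|-|\theta_{-t}z|\big\rangle^{-d-\alpha}dt\lesssim|z|^{-1}.
$$
Thus $\|W_z\|_{L^{p'}}\lesssim|z|^{-1/p}$. Also $W_z(x)\lesssim\pi(z)$ for $|x|\le|z|/2$. Hölder's inequality on $\{|x|>|z|/2\}$ now gives
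$$
\rho(z)\lesssim\pi(z)+\langle z\rangle^{-\beta-1/p}\|\langle\cdot\rangle^\beta\rho\|_{L^p}\lesssim\langle z\rangle^{-\beta-1/p},
$$
because $\beta+1/p\le d+\alpha$. ∎

## 3. Proof of main results

### 3.1. Density bounds and convergence

*Proof of Theorem 1.1.* The lower bounds are in Lemma 2.3. Put $H:=\rho^{(m)}/\pi$.

If $m(K-1)<\alpha$, then $s_m=m$, and Theorem 2.6 with $p=\infty$ gives $H\lesssim1$.

Otherwise $m\ge1$ and $s_m=\alpha/(K-1)\le m$. Take $0<s<s_m$ and a small $\epsilon>0$. Apply Theorem 2.6 with $p'=m/s$ and $\beta=\alpha+d/p'-\epsilon$. Since $m/p=m-s$, we get
$$
H(x)\lesssim\langle x\rangle^{m-s+\epsilon},\qquad\int H^p\langle x\rangle^{-d-p\epsilon}dx\lesssim1.\tag{3.1}
$$
For $s$ close to $s_m$, the first inequality is the required upper bound. ∎

*Proof of Theorem 1.2.* Let $q<q_m$. We first show that
$$
\int H^r\pi\,dx\lesssim1\qquad\text{for some }r>q.\tag{3.2}
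$$
This is clear if $m(K-1)<\alpha$. Otherwise choose $s$, and then $\epsilon$, in (3.1) so that
$$
r:=\frac{m+\alpha}{m-s+\epsilon}>q\vee p.
$$
Then $(r-p)(m-s+\epsilon)=\alpha-p\epsilon$. Hence $H^r\pi\lesssim H^p\langle x\rangle^{-d-p\epsilon}$, which proves (3.2).

Let $(f,g)=(\rho_\eta,\rho)$ if $m=d$, and $(f,g)=(\rho,\rho_\eta)$ if $m=d-1$. Since $g\gtrsim\pi$,
$$
\int(f/g)^rg\,dx\lesssim\int H^r\pi\,dx\lesssim1.
$$
Interpolate between $L^1(g\,dx)$ and $L^r(g\,dx)$. For some $c'=c'(q,r)>0$, this gives
$$
\mathcal R_q(f\,dx\|g\,dx)=\frac q{q-1}\log\|f/g\|_{L^q(g\,dx)}\le\frac q{q-1}\|f/g-1\|_{L^q(g\,dx)}\lesssim\|f-g\|_{L^1}^{c'}.
$$
Lemma 2.3 completes the proof. ∎

### 3.2. Two lemmas for the examples

From now on $\sigma=\mathbb I$ and $b=-\nabla U$. We take $\theta_t$ to be the flow of $b$ itself, for which (2.2) holds. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$.

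**Lemma 3.1.** *In any dimension, given $k,\epsilon>0$, there are $\Phi\in C_c^\infty(B(0,1))$ and $r_0\in(0,1)$ such that*
$$
\Phi(y)=\tfrac k2|y|^2\quad\text{for }|y|\le r_0,\qquad-\epsilon\mathbb I\le\nabla^2\Phi\le(k+\epsilon)\mathbb I.
$$

*Proof.* Take $\Phi(y)=\frac k2|y|^2\zeta(-\epsilon'\log|y|)$. Its Hessian is $k\zeta(-\epsilon'\log|y|)\mathbb I+O(\epsilon')$, so any sufficiently small $\epsilon'>0$ works. ∎

**Lemma 3.2.** *Let $U\in\mathcal U_K$ and $\eta\in(0,1/K)$. Then $\mu_\eta$ exists and is unique. There are constants $C,C_\eta$ such that, for all compact sets $E$ and all $t,n\ge0$,*
$$
\mu\big(\theta_tE+B(0,C)\big)\gtrsim\int_E\pi\,dx,\qquad\mu_\eta\big(F^nE+B(0,C_\eta)\big)\gtrsim_\eta\int_E\pi\,dx.
$$

*Proof.* The map $F$ is a $(1-\eta)$-contraction. So the chain contracts the Wasserstein distance with cost $|x-y|^{\alpha/2}$, which gives existence of $\mu_\eta$. Synchronous coupling gives uniqueness. One step from a ball of positive mass shows that $\rho_\eta\gtrsim_\eta\pi$. Moreover,
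$$
\mathbb E|Y_n^x-F^nx|^{\alpha/2}\le\sum_{j\ge0}(1-\eta)^{j\alpha/2}\,\mathbb E|L_\eta|^{\alpha/2}.
$$
Thus $\mathbb P(|Y_n^x-F^nx|<C_\eta)\ge1/2$ for all $n$ and $x$. Integrating over $x\in E$ and using invariance proves the second claim.

For the SDE, Gronwall's inequality gives $|X_t^x-\theta_tx|\le e^K\sup_{u\le1}|L_u|$ for $t\le1$. The right side has a finite moment of order $\alpha/2$. Since $\theta_t$ is an $e^{-t}$-contraction, the same argument applies on successive unit time intervals. The bound $\rho\gtrsim\pi$ comes from Lemma 2.3. ∎

### 3.3. Concentration created by the scheme

*Proof of Theorem 1.3(i).* Choose $1<a<a'<K$ such that $K':=a'/a$ satisfies
$$
s':=\frac\alpha{K'-1}<s.
$$
Choose $\epsilon>0$ with
$$
\epsilon<\min\{\tfrac14,\ a-1,\ K-a'\},\qquad4\epsilon K^2(2d+\alpha)<\alpha.
$$
Let $\Phi$ and $r_0$ be given by Lemma 3.1 with $k=a'-a$.

*(The potential.)* For $h\in(0,1/K)$ put $c_h:=1-ha$. Bernoulli's inequality gives $1-ha'<c_h^{K'}$. Hence $h$ has an open neighbourhood $I_h\subset(0,1/K)$ such that every $\eta\in I_h$ satisfies
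$$
1-\eta a'\le c_h^{K'},\qquad|v|\le\tfrac12r_0\epsilon h,\qquad\text{where }v:=\frac{a(h-\eta)}{\eta a'-ha}.\tag{3.3}
$$
Countably many sets $I_h$ cover $(0,1/K)$. List the corresponding values of $h$ in a sequence $(h_j)$ in which each occurs infinitely often.

Choose $R_j$ inductively as follows. Given $R_j\ge1/(\epsilon h_j)$, let $n_j$ be the least integer with $c_{h_j}^{-n_j(K'-1)}\ge R_j$. Set
$$
x_{j,i}:=c_{h_j}^{-i}R_j\,\mathbf e_1,\qquad r_{j,i}:=\epsilon h_j|x_{j,i}|\ge1,\qquad0\le i\le n_j.
$$
Then require $R_{j+1}\ge e^2|x_{j,n_j}|$.

The open intervals of length $h_j$ centred at the points $\log|x_{j,i}|$ are pairwise disjoint. On the ball $B(x_{j,i},r_{j,i})$ we have
$$
\big|\log|x|-\log|x_{j,i}|\big|\le2\epsilon h_j.\tag{3.4}
$$
In particular, these balls are disjoint. It follows that
$$
U(x):=\frac a2|x|^2+\sum_{j,i}r_{j,i}^2\,\Phi\Big(\frac{x-x_{j,i}}{r_{j,i}}\Big)
$$
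belongs to $\mathcal U_K$.

*(The flow spends little time in the balls.)* By (3.4), within any interval of length $l$, the values of $\log|x|$ attained on the balls have measure at most $4\epsilon(l+2)$. Along a nonzero trajectory, $\frac d{dt}\log|\theta_tx|\in[-K,-1]$. So during $[0,T]$ a trajectory spends time at most $4\epsilon(KT+2)$ in the balls. Elsewhere the drift is $-ax$. Therefore
$$
\|(\nabla\theta_T)^{-1}\|\le\Lambda:=e^{aT+4\epsilon K(KT+2)},\qquad|\theta_Tx|\le\lambda|x|,\quad\lambda:=e^{-aT+4\epsilon K(KT+2)}.
$$
By the choice of $\epsilon$, $\Lambda^d\lambda^{d+\alpha}\to0$ as $T\to\infty$. Apply Lemma 2.5 and Proposition 2.4 with $p=\infty$ to the time-$T$ kernel. This gives $\rho\lesssim\pi$, and hence $\rho\asymp\pi$.

*(The scheme locks onto the balls.)* Fix $\eta\in(0,1/K)$ and a listed value $h$ with $\eta\in I_h$. Consider the infinitely many $j$ with $h_j=h$, and omit $j$ from $x_{j,i}$, $n_j$ and $R_j$. Write $\ell_i:=r_0r_{j,i}$.

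On $B(x_i,\ell_i)$ we have $\nabla U(x)=ax_i+a'(x-x_i)$. Put $y_i:=(1+v)x_i$. By (3.3),
$$
F(y_i+w)=y_{i-1}+(1-\eta a')w\qquad\text{for }|w|\le\ell_i/2,\quad1\le i\le n.
$$
Since $1-\eta a'\le c_h=\ell_{i-1}/\ell_i$, this identity can be iterated. Thus $F^n$ maps $E:=\overline B(y_n,\ell_n/2)$ into the ball with centre $y_0$ and radius
$$
c_h^{nK'}c_h^{-n}R\le1.
$$
By minimality of $n$, we have $|x_n|\le c_h^{-1}R^{K'/(K'-1)}$. Hence
$$
\int_E\pi\,dx\gtrsim_h|x_n|^{-\alpha}\gtrsim_hR^{-\alpha-s'}.
$$

For $A_R:=B(y_0,C_\eta+1)$, Lemma 3.2 and the previous step give
$$
\mu_\eta(A_R)\gtrsim_\eta R^{-\alpha-s'},\qquad\mu(A_R)\lesssim_\eta R^{-d-\alpha}
$$
along a sequence $R\to\infty$. The balls $A_R$ have a fixed radius and $s'<s$, so $\langle x\rangle^{\alpha+s}\rho_\eta$ is unbounded. If $q\ge(d+\alpha)/(d-s)$, then
$$
\frac{\mu_\eta(A_R)^q}{\mu(A_R)^{q-1}}\gtrsim_\eta R^{q(d-s')-d-\alpha}\longrightarrow\infty.
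$$
By (1.1), $\mathcal R_q(\mu_\eta\|\mu)=\infty$. ∎

### 3.4. Concentration missed by the scheme

*Proof of Theorem 1.3(ii).* Here $d\ge2$. Choose $1<a<a'<K$ with $K':=a'/a$ close to $K$. Then choose $0<\tau<\omega<1$ close to $1$, so that
$$
a\omega>1,\qquad\omega(d+\alpha)>d,\qquad s':=\frac{K'\big(\alpha+(d-1)(1-\tau)\big)}{K'-1}-\alpha<s.
$$
Take $\Phi$ and $r_0$ from Lemma 3.1 on $\mathbb R^{d-1}$, with $k=a'-a\omega$ and $\epsilon<\min\{a\omega-1,K-a'\}$.

*(The potential.)* Write $x=(x_1,x')$ and fix a unit vector $\mathbf e\in\mathbb R^{d-1}$. For $x_1>0$ put $y=y(x):=x'-x_1^\omega\mathbf e$. Define
$$
U(x):=\frac a2\big(x_1^2+\omega|x'|^2\big)+V(x),\qquad V(x):=\zeta(x_1/R_0)\,x_1^{2\tau}\,\Phi(y/x_1^\tau),
$$
with $V=0$ for $x_1\le R_0$. The function $V$ is supported in the curved tube
$$
S:=\{x_1\ge R_0,\ |y|\le x_1^\tau\}.
$$
On $S$, the chain rule gives the following, uniformly in $R_0\ge1$:
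$$
|\nabla V|\lesssim x_1^\tau,\qquad\nabla_{x'}^2V=\zeta(x_1/R_0)\nabla^2\Phi(y/x_1^\tau),\qquad|\partial_1\nabla V|\lesssim x_1^{\omega-1}.
$$
All higher derivatives are bounded. Hence $U\in\mathcal U_K$ once $R_0$ is large.

*(The scheme leaves the tube.)* Since $\omega(d+\alpha)>d$, we can choose $\eta_0<1/K$ such that Theorem 2.2 applies and
$$
(1-\eta a\omega)^{d+\alpha}<(1-\eta a)^d\qquad\text{for }0<\eta<\eta_0.\tag{3.5}
$$
Fix such an $\eta$ and an integer $n$. For $x\in S$ and $1\le i\le n$,
$$
F^ix=\big((1-\eta a)^ix_1,\ (1-\eta a\omega)^ix_1^\omega\mathbf e\big)+O(x_1^\tau).
$$
Consequently, as $x_1\to\infty$,
$$
y(F^ix)=\big[(1-\eta a\omega)^i-(1-\eta a)^{\omega i}\big]x_1^\omega\mathbf e+O(x_1^\tau).
$$
The bracket is positive by strict concavity, and $\tau<\omega$. So $F^ix\notin S$ when $x_1$ is large.

Also $|Fx|\ge(1-\eta K)|x|$ for all $x$. It follows that, for $x$ outside a compact set, at most one of $x,Fx,\dots,F^{n-1}x$ lies in $S$. For these $x$,
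$$
\|(\nabla F^n(x))^{-1}\|\le\Lambda:=(1-\eta K)^{-1}(1-\eta a)^{-n}.
$$
The map $F^n$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$. Integrating the derivative of its inverse along segments gives the first inequality in (2.8), with $A=A(\eta,n)$. Since $|\nabla V(x)|\lesssim|x|^\tau$, the second holds with $\lambda:=2(1-\eta a\omega)^n$.

By (3.5), $\Lambda^d\lambda^{d+\alpha}\to0$ as $n\to\infty$. Lemma 2.5 and Proposition 2.4 with $p=\infty$ give $\rho_\eta\lesssim_\eta\pi$. Hence $\rho_\eta\asymp_\eta\pi$.

*(The flow follows the tube.)* In the core $\{x_1\ge2R_0,\ |y|\le r_0x_1^\tau\}$ we have $V=\frac k2|y|^2$. There the gradient flow satisfies
$$
\dot x_1=-ax_1+k\omega x_1^{\omega-1}\,y\cdot\mathbf e,\qquad\dot y=-a'y-k\omega^2x_1^{2\omega-2}(y\cdot\mathbf e)\mathbf e.
$$
For large $N$, set
$$
E:=\{N\le x_1\le2N,\ |y|\le r_0N^\tau/4\},\qquad T:=\frac{\log N}{a'},\qquad R:=Ne^{-aT}=N^{1-1/K'}.
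$$
Consider a trajectory starting in $E$. While it stays in the core and $x_1\ge R/2$, we have
$$
|y(t)|\le e^{-a't}|y(0)|,\qquad\Big|\frac d{dt}\log x_1+a\Big|\lesssim R^{\omega+\tau-2}.
$$
Now $TR^{\omega+\tau-2}\to0$. So for large $N$ and $t\le T$, these bounds imply
$$
\tfrac23Ne^{-at}\le x_1(t)\le3Ne^{-at},\qquad|y(t)|\le\tfrac12r_0x_1(t)^\tau.
$$
By continuity they hold on all of $[0,T]$. Thus
$$
\theta_TE\subset\{R/2\le x_1\le3R,\ |y|\le1\}.
$$

The set $A_R:=\theta_TE+B(0,C)$ has volume $\lesssim R$, and $|x|\asymp R$ on it. Also
$$
\int_E\pi\,dx\asymp N^{-\alpha-(d-1)(1-\tau)}=R^{-\alpha-s'}.
$$
Lemma 3.2 and the previous step give
$$
\mu(A_R)\gtrsim R^{-\alpha-s'},\qquad\mu_\eta(A_R)\lesssim_\eta R^{1-d-\alpha}.
$$
Hence $\sup_{A_R}\rho\gtrsim R^{-1-\alpha-s'}$, so $\langle x\rangle^{1+\alpha+s}\rho$ is unbounded. If $q\ge(d-1+\alpha)/(d-1-s)$, then
$$
\frac{\mu(A_R)^q}{\mu_\eta(A_R)^{q-1}}\gtrsim_\eta R^{q(d-1-s')-(d-1+\alpha)}\longrightarrow\infty.
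$$
By (1.1), $\mathcal R_q(\mu\|\mu_\eta)=\infty$. ∎

## Appendix A. Heat kernel estimates for the EM scheme (1.3)

Let $\mathbf A=(A_1,\dots,A_n)$ be matrices with singular values in $[\kappa_0^{-1},\kappa_0]$. Write $f_{\mathbf A}$ for the density of $\sum_jA_j\xi_j$.

**Lemma A.1.** *Put $E=t_n^{1/\alpha}+|x|$. Uniformly in $n$, $\eta$, $\mathbf A$ and $\mathbf A'$,*
$$
f_{\mathbf A}(x)+E\,|\nabla f_{\mathbf A}(x)|\lesssim t_nE^{-d-\alpha},
$$
$$
|f_{\mathbf A}(x)-f_{\mathbf A'}(x)|\lesssim\eta\sum_j\|A_j-A_j'\|\,E^{-d-\alpha}.
$$
*Moreover, there is $c>0$ such that $f_{\mathbf A}(x)\ge ct_n^{-d/\alpha}$ for $|x|\le ct_n^{1/\alpha}$.*

*Proof.* By scaling we may take $t_n=1$. Then $\hat f_{\mathbf A}=e^{-\psi}$, where
$$
\psi(\xi)=\frac{c_{d,\alpha}}n\sum_j|A_j^\top\xi|^\alpha\asymp|\xi|^\alpha.
$$
Define $\psi'$ in the same way from $\mathbf A'$, and let $N=\frac1n\sum_j\|A_j-A_j'\|$. We have
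$$
e^{-\psi'}-e^{-\psi}=(\psi-\psi')\int_0^1e^{-(1-r)\psi-r\psi'}dr.
$$
The symbols are homogeneous, and are smooth in the matrices and in $\xi\neq0$. Hence
$$
|\nabla^l(e^{-\psi'}-e^{-\psi})(\xi)|\lesssim N|\xi|^{\alpha-l}e^{-c|\xi|^\alpha},\qquad0\le l\le d+4.
$$
Decompose dyadically in $\xi$ and integrate by parts. For $i=0,1$ this gives
$$
|\nabla^i(f_{\mathbf A}-f_{\mathbf A'})(x)|\lesssim N\sum_{k\in\mathbb Z}\frac{2^{k(d+\alpha+i)}e^{-c2^{k\alpha}}}{(1+2^k|x|)^{d+4}}\lesssim N\langle x\rangle^{-d-\alpha-i}.
$$
The case $i=0$ is the second estimate. The first follows by taking all $A_j'=\mathbb I$ and using the classical bounds for the isotropic density and its gradient (see [BJ07]).

Finally, $f_{\mathbf A}(0)=(2\pi)^{-d}\int e^{-\psi}d\xi\gtrsim1$, and $\nabla f_{\mathbf A}$ is uniformly bounded. This gives the lower bound. ∎

*Proof of Theorem 2.2.* The gradient bound in (2.3) is contained in Lemma A.1. In the rest of the proof, constants may depend on $T$.

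*(The parametrix.)* Fix $z$. Since $F$ is onto, we can choose a backward orbit with $z_0=z$ and $Fz_j=z_{j-1}$. Define
$$
u_n(x):=f_{(\sigma(z_1),\dots,\sigma(z_n))}(z_n-x).
$$
By Lemma 2.1,
$$
E:=t_n^{1/\alpha}+|x-z_n|\asymp D_n(x,z).\tag{A.1}
$$
In particular, $u_n\lesssim G_n(\cdot,z)$.

Let $\mathcal T$ be the one-step transition operator. Put $H_1:=p_1(\cdot,z)-u_1$, and $H_n:=\mathcal Tu_{n-1}-u_n$ for $n\ge2$. Telescoping gives
$$
p_n(\cdot,z)-u_n=\sum_{k=0}^{n-1}\mathcal T^kH_{n-k}.\tag{A.2}
$$
For every $n\ge1$,
$$
H_n(x)=f_{(\sigma(z_1),\dots,\sigma(z_{n-1}),\sigma(x))}(Fz_n-Fx)-f_{(\sigma(z_1),\dots,\sigma(z_n))}(z_n-x).
$$
The two arguments differ by at most $\eta\kappa_0(E^\gamma+E)$, which is at most $E/6$ by (2.1). Since $t_n\le E^\alpha\wedge T$, we also have
$$
t_n(E^{\gamma-1}+1)+(E\wedge1)^\gamma\lesssim(E\wedge1)^\delta.\tag{A.3}
$$
Lemma A.1 and the mean value theorem therefore give
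$$
|H_n(x)|\lesssim\eta\,h(D_n(x,z)),\qquad h(r):=(r\wedge1)^\delta r^{-d-\alpha}.
$$
The function $h$ is decreasing and satisfies $h(r/2)\lesssim h(r)$. By (A.1) and $\delta<\alpha$,
$$
\int h(D_j(y,z))\,dy\lesssim t_j^{\delta/\alpha-1}.\tag{A.4}
$$

*(Upper bound.)* Let $S_k:=\sup_{x,y}p_k(x,y)/G_k(x,y)$. For $1\le k<n$, Lemma 2.1 gives
$$
D_n(x,z)\lesssim D_k(x,y)+D_{n-k}(y,z).
$$
We split $\mathcal T^k|H_{n-k}|(x)=\int p_k(x,y)|H_{n-k}(y)|\,dy$ according to which term on the right is larger.

- Where $D_{n-k}(y,z)$ is larger, $|H_{n-k}(y)|\lesssim\eta h(D_n(x,z))$, and we use $\int p_k(x,y)\,dy=1$.
- Where $D_k(x,y)$ is larger, $p_k(x,y)\lesssim S_kG_n(x,z)$, and we use (A.4).

Since $n\eta\,h(D_n)=(D_n\wedge1)^\delta G_n$, (A.2) yields
$$
|p_n(x,z)-u_n(x)|\lesssim G_n(x,z)\Big[(D_n(x,z)\wedge1)^\delta+\eta\sum_{k=1}^{n-1}S_k\,t_{n-k}^{\delta/\alpha-1}\Big].\tag{A.5}
$$
The constants do not depend on $z$ or on the chosen orbit. Thus
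$$
S_n\le C+C\eta\sum_{k=1}^{n-1}S_k\,t_{n-k}^{\delta/\alpha-1}.
$$
Choose $\lambda$ with $C\int_0^\infty e^{-\lambda t}t^{\delta/\alpha-1}dt\le\frac12$. The integrand is decreasing, so induction gives $S_n\le2Ce^{\lambda t_n}$. This proves $p_n\lesssim G_n$.

*(Lower bound.)* Insert the bound on $S_k$ into (A.5), and use $t_n^{\delta/\alpha}\lesssim(D_n\wedge1)^\delta$. We get
$$
|p_n(x,z)-u_n(x)|\lesssim(D_n\wedge1)^\delta G_n.\tag{A.6}
$$
For $z=F^nw$ we may choose $z_n=w$. If $|x-w|\le ct_n^{1/\alpha}$, then Lemma A.1 and (A.6) with $T=1$ give
$$
p_n(x,z)\ge(c-Ct_n^{\delta/\alpha})\,t_n^{-d/\alpha}.
$$
This proves (2.4).

*(Comparison with $\hat p_n$.)* By Lemma 2.1, $|F^jz_n-F^jx|\lesssim E$ for $0\le j<n$. So, after reordering, the matrices defining $u_n(x)$ and $\hat p_n(x,z)$ differ by $\lesssim(E\wedge1)^\gamma$. By (A.3), their arguments satisfy
$$
|(z-F^nx)-(z_n-x)|\lesssim t_n(E^\gamma+E)\lesssim(E\wedge1)^\delta E.
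$$
If $E$ is below a small constant, Lemma A.1 and the mean value theorem give
$$
|u_n(x)-\hat p_n(x,z)|\lesssim(E\wedge1)^\delta G_n(x,z).
$$
Otherwise the same bound follows from $u_n+\hat p_n\lesssim G_n$. Together with (A.1) and (A.6), this completes the proof of (2.3). ∎
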